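# Pooling Similar Neighborhoods: Tight Graph-Dependent Regret in Bandits with Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-armed bandits in which the reward of each of $N$ units is an arbitrary function of the treatments in its neighborhood in a known graph $\mathcal G$. Existing upper and lower regret bounds can differ by a factor of $\sqrt{N\log T}$. We introduce a graph parameter, the *pooling number* $\Gamma(\mathcal G)$, and an algorithm whose regret has leading term $40\,\Gamma(\mathcal G)\sqrt T/N$ under any known constraints on the assignments. For every graph and every number of arms, we prove that this is optimal, in the worst case over constraints, up to a factor polylogarithmic in the maximum degree. On graph joins and on nearly complete graphs, the lower bound needs no constraints. We also determine the unconstrained minimax regret up to constants for typical dense regular graphs and for lattices of dimension at least two.

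## 1 Introduction

Bandit algorithms are often deployed on populations whose members interact. A discount offered to one customer, for example, may change what her friends buy. In the standard model of such *interference*, $N$ units form the nodes of a graph, and each receives one of $k$ arms per round. The mean reward of a unit is an arbitrary function of the arms in its closed neighborhood, so a unit of degree $d_i$ has $K_i=k^{d_i+1}$ unknown means. The basic question is how the shape of the graph determines the regret.

Jamshidi, Shahverdikondori and Kiyavash (2025) showed that degrees alone do not answer it. *Twins*, meaning units with the same closed neighborhood, can average their noise. If $P_1,\dots,P_M$ are the twin classes, their algorithm PUCB-I has regret

$$
\mathcal O\Big(\frac{\sqrt{T\log (TN)}}{N}\sum_{j=1}^M\sqrt{|P_j|K_{P_j}}\Big),\tag{1}
$$

where $K_{P_j}$ is the common value of $K_i$ on $P_j$. Apart from the logarithm, their two lower bounds come within factors $\sqrt M$ and $\chi(\mathcal G^2)$ of (1). Here $\chi(\mathcal G^2)$ is the chromatic number of the square of the graph, and the first bound requires $k\gtrsim\Delta$, the maximum degree.

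On a dense regular graph without twins, this leaves open the whole range from $\sqrt{TK/N}$ (perfect pooling) to $\sqrt{TK}$ (no pooling). The logarithm matters too. Learning requires $T\gtrsim k^{\Delta+1}$, so $\sqrt{\log T}\gtrsim\sqrt\Delta$, which is as large as the gain from any twin class.

We show that units can pool their noise whenever the *union* of their neighborhoods is small, and that essentially no other structure helps uniformly over feasible sets.

**Contributions**

- We define the pooling number $\Gamma(\mathcal G)$ and give an algorithm with leading regret term $40\,\Gamma(\mathcal G)\sqrt T/N$ on every feasible set of assignments. This removes the logarithm from (1) and improves it by a further factor that can be of order $\sqrt N$.
- For every graph and every $k\ge2$, we prove a lower bound that matches up to $\mathcal O(\log^3(\Delta+1))$, in the worst case over feasible sets. This factor is $\mathcal O((\log\log T)^3)$.
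- We remove the constraints from the lower bound for several families of graphs. For typical dense regular graphs in which each node has $r$ non-neighbors, the minimax regret is $\Theta(\sqrt{TK\min\{1,r\log k/N\}})$. Thus every exponent between the two earlier bounds occurs.

**Paper Outline.** Section 2 defines the model. Section 3 gives the algorithm, and Section 4 gives the lower bounds. The proofs are in Appendix A.

### 1.1 Related Work

Agarwal et al. (2024) introduced this model and obtained regret $\tilde{\mathcal O}(\sqrt{NTk^{\Delta+1}})$. To our knowledge, the bounds of Jamshidi et al. (2025) are the best known for arbitrary rewards on a given graph. Wang et al. (2026) obtain nearly tight graph-dependent rates for rewards that are linear in the treatments. Gleich et al. (2026) study unknown networks. Shahverdikondori et al. (2026) show that even the offline problem is NP-hard; our concern is statistical.

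The problem is a combinatorial semi-bandit. Minimax lower bounds in that literature are also proved by choosing a hard feasible set (Audibert et al., 2014; Kveton et al., 2015). Combes et al. (2015) exploit independent noise in gap-dependent bounds.

Our algorithm combines known tools. These are a Tsallis entropy with a tuned exponent (Kwon and Perchet, 2016; Eldowa et al., 2023), optimistic updates (Rakhlin and Sridharan, 2013), and biased importance weights (Kocák et al., 2014). Our variance calculation adapts that of Eldowa et al. The lower bounds use the random-sampling approach to tail bounds of Impagliazzo and Kabanets (2010), and a truncated second moment of the kind used for planted models (Arias-Castro and Verzelen, 2014).

## 2 Problem Setup

Let $\mathcal G$ be a known connected graph on $[N]$, with $N,k\ge2$, and put $\Lambda=\log_2(\Delta+1)\ge1$. Write $N(i)$ for the closed neighborhood of $i$, and $N(C)=\bigcup_{i\in C}N(i)$. The *pattern* of an assignment $A\in[k]^N$ at $i$ is $A_{N(i)}$.

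In round $t$, the learner selects $A_t$ from a known nonempty *feasible set* $\mathcal A\subseteq[k]^N$ and observes every reward $Y_{ti}$. The feasible set can express budgets or eligibility rules. Jamshidi et al. (2025) take $\mathcal A=[k]^N$.

Given $A_t$ and the past, rewards are independent across units, as the analysis of PUCB-I also requires. The law of $Y_{ti}$ depends only on the pattern of $A_t$ at $i$. It is $1$-sub-Gaussian with mean $\mu_i(A_{t,N(i)})\in[0,1]$.

For any family of tables $g_i:[k]^{N(i)}\to\mathbb R$, we write $g(A)=\sum_i g_i(A_{N(i)})$.

**Definition 2.1 (Minimax Regret).** The regret of a policy is

$$
\mathrm{Reg}_T=\frac1N\,\mathbb E\sum_{t=1}^T\Big(\max_{A\in\mathcal A}\mu(A)-\mu(A_t)\Big).
$$

Let $R_T(\mathcal G,\mathcal A)$ be the infimum over policies of its supremum over reward distributions. Set

$$
R_T(\mathcal G)=R_T(\mathcal G,[k]^N),\qquad \overline R_T(\mathcal G)=\max_{\mathcal A}R_T(\mathcal G,\mathcal A).
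$$

Implicit constants are universal unless indicated by a subscript.

## 3 Upper Bound

A *cluster* is a nonempty set $C$ of units with a common degree $d$. Put

$$
K_C=k^{d+1},\qquad f(C)=1+\big(|N(C)|-d-1\big)\log_2k.
$$

Thus $f(C)-1$ is the number of bits needed to specify all patterns in the cluster once one of them is known.

**Definition 3.1 (Pooling Number).** For $U\subseteq[N]$, let

$$
\Gamma(U)=\min_{\mathcal P}\sum_{C\in\mathcal P}\sqrt{|C|\,f(C)\,K_C},
$$

where $\mathcal P$ ranges over partitions of $U$ into clusters. The *pooling number* is $\Gamma(\mathcal G)=\Gamma([N])$.

Twin classes have $f=1$, so $\Gamma(\mathcal G)$ is at most the sum in (1). Since $C\subseteq N(C)$, we also have

$$
f(C)\ge\max\{1,|C|-d\}\ge\frac{|C|}{d+1},
\qquad
\frac{\sum_{i\in U}\sqrt{K_i}}{\sqrt{\Delta+1}}\le\Gamma(U)\le\sum_{i\in U}\sqrt{K_i}.\tag{2}
$$

Our algorithm, *Pooled FTRL*, starts from an optimal partition and splits each cluster larger than $2(\Delta+1)$ into singletons. By (2), this increases the cost by a factor of at most $\sqrt2$. It clips all rewards to $[-D,D]$, where $D=1+2\sqrt{\ln(NT)}$. For each cluster, set

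$$
\beta_C=\frac1{1+f(C)},\qquad
\lambda_C=K_C^{-\beta_C}\sqrt{\beta_C|C|K_CT},\qquad
\gamma_C=\Big(\frac{12D|C|}{\lambda_C}\Big)^{1/(1-\beta_C)}.
$$

**Initialization.** Take $L$ feasible assignments that together contain every feasible pattern. One can always take $L\le\sum_iK_i$. Without constraints, $L\le\chi(\mathcal G^2)k^{\Delta+1}$ suffices (Jamshidi et al., 2025). Put $\varepsilon=1/(2D(\Delta+1))$ and play each of these assignments $\lceil8D^2\varepsilon^{-2}\ln(2NT^2)\rceil$ times. The baseline $\bar\mu_i(b)$ is the empirical mean of pattern $b$ plus $\varepsilon/2$.

**Treatment Assignment.** For a distribution $p$ on $\mathcal A$, let $p_i$ and $p_C$ be its marginals on $N(i)$ and $N(C)$. Define

$$
H(p)=\sum_C\frac{\lambda_C}{\beta_C(1-\beta_C)}\sum_a p_C(a)^{1-\beta_C}.
$$

In round $t$ after initialization, draw $A_t$ from

$$
p_t\in\arg\max_p\Big\{\Big\langle p,\ t\bar\mu+\sum_{\tau<t}\xi_\tau\Big\rangle+H(p)\Big\}.
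$$

**Reward Estimates.** After observing the rewards, set, for $i\in C$,

$$
\xi_{ti}(b)=\mathbf 1\{A_{t,N(i)}=b\}\,\frac{Y_{ti}-\bar\mu_i(b)}{\max\{p_{t,i}(b),\gamma_C\}}.
$$

Subtracting an accurate baseline makes these corrections nearly uncorrelated across units, even though the units share treatments.

**Theorem 3.2 (Pooled Regret Upper Bound).** *For every graph and every feasible set, Pooled FTRL satisfies*

$$
\mathrm{Reg}_T\le\frac{40\,\Gamma(\mathcal G)\sqrt T}{N}+\mathcal O\big(L\Delta^2\log^3(NT)\big).
$$

The first term dominates once $T\ge k^{\Delta+1}\mathrm{poly}(N,\log k)$. We call such horizons *long*.

For example, remove a perfect matching from the complete graph and take $k=2$. No twins remain, so (1) gives $\sqrt{TK\log(TN)}$. But $f([N])=2$, so Theorem 3.2 gives $\sqrt{TK/N}$.

The pooling number has an approximate dual description, which drives the lower bound.

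**Definition 3.3 (Balanced Cluster).** A cluster $I$ is *$\theta$-balanced* if $f(C)\ge\theta|C|$ for every nonempty $C\subseteq I$.

**Lemma 3.4.** *Every cluster $U$ contains a $\theta$-balanced cluster $I$, for some $\theta\in[2^{-\Lambda},1]$, such that*

$$
|I|\sqrt{\theta K_U}\le\Gamma(U)\le3\Lambda\,|I|\sqrt{\theta K_U}.
$$

*A partition whose cost is at most the right-hand side can be found in polynomial time.*

## 4 Lower Bounds

Our main result holds for every graph and places no condition on the number of arms.

**Theorem 4.1 (Pooled Regret Lower Bound).** *If $T\ge k^{\Delta+1}$, then*

$$
\overline R_T(\mathcal G)\in\Omega\Big(\frac{\Gamma(\mathcal G)\sqrt T}{N\Lambda^3}\Big).
$$

**Corollary 4.2.** *For every graph and every long horizon, $\overline R_T(\mathcal G)$ equals $\Gamma(\mathcal G)\sqrt T/N$ up to a factor $\mathcal O(\log^3(\Delta+1))$.*

Planting a single good assignment cannot prove this, because all units search for it in parallel and one discovery helps the others. We instead hide it among many infeasible *decoys* with the same local appearance. The main difficulty is that patterns from different decoys may combine into a good feasible assignment. To prevent this, we reward a pattern only when exactly one hidden assignment contains it.

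### 4.1 Graphs with Tight Bounds

We now take $\mathcal A=[k]^N$. On some graphs, the units' own rewards can enforce the constraints. A graph is a *join* if its nodes split into two nonempty parts with every edge between the parts present. The graphs inside the parts are arbitrary.

**Theorem 4.3 (Joins and Nearly Complete Graphs).** *Suppose that $\mathcal G$ is a join or has minimum degree at least $N-1-\sqrt{N/2}$. If $T\ge9N^2k^{\Delta+1}$, then the bound of Theorem 4.1 holds for $R_T(\mathcal G)$.*

A different construction loses no logarithms when neighborhoods separate quickly.

**Definition 4.4 (Spread Cluster).** A cluster $I$ of size $n$ is *$\eta$-spread* if the following holds for all $i\in I$ and $1\le v\le\eta n$. Among any $v$ other members of $I$, some $j$ satisfies

$$
|N(j)\setminus N(i)|\log_2k\ge2200\,f(I)\,v/n+2\log_2n.
$$

**Theorem 4.5 (Spread Cluster Regret Lower Bound).** *If $I$ is $\eta$-spread, $|I|=n$ and $T\ge K_I$, then*

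$$
R_T(\mathcal G)\in\Omega_\eta\Big(\frac1N\sqrt{TK_I\,n\min\{n,f(I)\}}\Big).
$$

**Corollary 4.6.** *Let $K=k^{\Delta+1}$ and let the horizon be long.*

*(a) Suppose that the complement of $\mathcal G$ is $r$-regular, its codegrees are at most $2r/3$, and $r\log_2k\ge12\log_2N$. Then*

$$
R_T(\mathcal G)\in\Theta\Big(\sqrt{TK\min\{1,\ r\log k/N\}}\Big).
$$

*(b) Suppose that $\mathcal G$ joins the points of $\mathbb Z_q^\ell$ at sup-norm distance at most $r$, where $\ell\ge2$ and $q\ge3r$. Then $R_T(\mathcal G)\in\Theta_\ell(\sqrt{TK})$.*

The codegree condition in (a) holds with high probability for a uniformly random $r$-regular graph when $r\to\infty$ and $r\le N/2$ (Krivelevich et al., 2001). Part (b) shows that spatial interference offers no gain from pooling, although adjacent units share almost all their neighbors when $r$ is large.

## 5 Conclusion

The pooling number determines the best regret guarantee that holds on a given graph for all feasible sets, up to $\mathcal O(\log^3(\Delta+1))$. It also determines the unconstrained regret on the families of Section 4.1.

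We have not proved a matching unconstrained lower bound on every graph. Powers of long paths are a natural remaining case, and their unconstrained regret may be smaller. Whether the factor $\Lambda^3$ can be removed is also open.

## A Omitted Proofs

### A.1 Proofs of Section 3

**Proof of Theorem 3.2.** Clipping is $1$-Lipschitz, so clipped rewards have variance at most one. It changes each mean by at most $\int_{D-1}^\infty2e^{-x^2/2}dx\le1/T$. At an additive cost of $2$ in the regret, let $\mu$ denote the clipped means.

Initialization costs $\mathcal O(L\Delta^2\log^3(NT))$. We may assume that it finishes, so $L\le T$. Apply Hoeffding's inequality to the at most $NL$ feasible patterns. With probability at least $1-1/T$, all of them satisfy $0\le\bar\mu_i(b)-\mu_i(b)\le\varepsilon$. Condition on such an initialization, and let $\mathbb E_t$ denote expectation given the history before round $t$. Then, for $i\in C$,

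$$
\mu_i(b)\le\mathbb E_t[\bar\mu_i(b)+\xi_{ti}(b)]\le\mu_i(b)+\varepsilon\mathbf 1\{p_{t,i}(b)<\gamma_C\}.\tag{3}
$$

*Decomposition.* Since $x^{1-\beta}$ has infinite slope at zero, $p_{t,C}$ is positive on all feasible restrictions to $N(C)$. Let $\mathcal B$ be the Bregman divergence of $-H$, and put

$$
V_t=\max_p\Big\{\Big\langle p,t\bar\mu+\sum_{\tau\le t}\xi_\tau\Big\rangle+H(p)\Big\},
\qquad
S_t=\max_p\{\langle p-p_t,\xi_t\rangle-\mathcal B(p,p_t)\}.
$$

First-order optimality of $p_t$ gives $V_t\le V_{t-1}+\langle p_t,\bar\mu+\xi_t\rangle+S_t$. Also $V_t\ge\sum_{\tau\le t}(\bar\mu+\xi_\tau)(A)$ for every feasible $A$. By (3), $N$ times the regret after initialization is therefore at most

$$
\max H+\sum_t\mathbb E S_t+\varepsilon T\sum_C|C|\min\{1,K_C\gamma_C\}.\tag{4}
$$

Fix a cluster of size $n$ and drop its subscript from the parameters. Put $Q=\sqrt{nKT/\beta}$, so that $\lambda K^\beta/\beta=TnK^{1-\beta}/\lambda=Q$. Note that $n\varepsilon\le1/D\le1$.

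*First term.* There are at most $K2^{f(C)-1}$ restrictions to $N(C)$. By concavity, the cluster contributes at most $\lambda(K2^{f(C)-1})^\beta/(\beta(1-\beta))\le4Q$.

*Second term.* Let $\psi(x)=-x^{1-\beta}/(\beta(1-\beta))$. If $x^\beta|z|\le\lambda/4$, then

$$
\sup_{y\ge0}\{z(y-x)-\lambda\mathcal B_\psi(y,x)\}\le2x^{1+\beta}z^2/\lambda.\tag{5}
$$

Indeed, $\psi''\ge x^{-1-\beta}/4$ on $(0,2x]$. Hence the concave objective is nonincreasing from $2x$ onward, and the quadratic bound on $[0,2x]$ gives (5).

For a restriction $a$, put $\zeta(a)=\sum_{i\in C}\xi_{ti}(a_{N(i)})$. Since $p_{t,C}(a)\le p_{t,i}(a_{N(i)})$ and $|Y_{ti}-\bar\mu_i|\le3D$,

$$
p_{t,C}(a)^\beta|\zeta(a)|\le3Dn\gamma^{\beta-1}=\lambda/4.
$$

So (5) applies to every coordinate.

Let $w_i=\mathbf 1\{A_{t,N(i)}=a_{N(i)}\}/\max\{p_{t,i}(a_{N(i)}),\gamma\}$. Independence of the rewards gives

$$
\mathbb E_t[\zeta(a)^2\mid A_t]\le\sum_iw_i^2+\varepsilon^2\Big(\sum_iw_i\Big)^2\le2\sum_iw_i^2.
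$$

Consequently,

$$
\sum_ap_{t,C}(a)^{1+\beta}\,\mathbb E_t\zeta(a)^2
\le2\sum_{i\in C}\sum_a\frac{p_{t,C}(a)^{1+\beta}}{p_{t,i}(a_{N(i)})}
\le2\sum_{i\in C}\sum_bp_{t,i}(b)^\beta\le2nK^{1-\beta}.
$$

The cluster thus contributes at most $4Q$ to the second term.

*Third term.* We have $\min\{1,K\gamma\}\le(K\gamma)^{1-\beta}=12DQ/T$, so the contribution is at most $12Q$.

The total for the cluster is $20Q\le20\sqrt{2nf(C)KT}$. The partition has cost at most $\sqrt2\,\Gamma(\mathcal G)$, which proves the theorem. ∎

**Proof of Lemma 3.4.** If $I$ is $\theta$-balanced, monotonicity of $f$ gives $\sqrt{|C|f(C)}\ge\sqrt\theta\,|C\cap I|$ for every cluster $C\subseteq U$. Summing over a partition proves the left inequality.

Let $d$ be the common degree and $\theta_j=2^j/(d+1)$. By (2), $I_0=U$ is $\theta_0$-balanced. Starting from $I_j$, repeatedly remove a cluster $C$ with $f(C)<2\theta_j|C|$. The remainder $I_{j+1}$ is empty or $\theta_{j+1}$-balanced. Once $2\theta_j>1$, every singleton is removable, so there are at most $\Lambda+1\le2\Lambda$ stages.

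The clusters removed in stage $j$ cost at most $|I_j|\sqrt{2\theta_jK_U}$ in total. Take $I$ to be the $I_j$ that maximizes this quantity.

To find a removable cluster, minimize $|N(C)|\log_2k-2\theta_j|C|$ over sets containing a prescribed unit, trying each unit in turn. This is a minimum-weight closure problem, which is solved by a minimum cut. ∎

### A.2 Proofs of Section 4

All instances below have standard Gaussian noise, and unspecified means are zero. *Total regret* means $N\cdot\mathrm{Reg}_T$. For a cluster $I$, write $n=|I|$ and $K=K_I$. We use three standard facts.

- **Harris's inequality** (Harris, 1960). For independent bits, conditioning on a decreasing event cannot increase the probability of an increasing event.
- **Uniform convergence.** Let $\mathcal V$ be a space of real functions of dimension $v$. The sets $\{\phi>a,\ \psi\le b\}$, with $\phi,\psi\in\mathcal V$ and $a,b\in\mathbb R$, have VC dimension $\mathcal O(v)$ (Blumer et al., 1989). For $S$ independent samples, the expected largest deviation of their empirical frequencies from their probabilities is therefore $\mathcal O(\sqrt{v/S})$ (Vershynin, 2018, Theorem 8.3.23).
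- **Additivity.** Place independent random instances on clusters with disjoint sets $N(I)$, and impose all their constraints. Lower bounds on their average total regrets then add. The regret is a sum over these components, and a learner facing one component can simulate the others.

**Lemma A.1.** *For any cluster $I$ and $T\ge K$, there is a random unconstrained instance on $I$ on which every policy has average total regret at least $\sqrt{nKT}/8$.*

*Proof.* Draw $A^*$ uniformly. Give its pattern at each $i\in I$ the mean $\epsilon=\sqrt{K/(4nT)}$, and let $Z$ count the pairs $(t,i)$ at which that pattern is played. With all means zero, the average of $\mathbb EZ$ over $A^*$ is $nT/K$. Pinsker's and Jensen's inequalities then show that, in the planted instance,

$$
\frac{\mathbb EZ}{nT}\le\frac1K+\sqrt{\frac{\epsilon^2nT}{4K}}\le\frac34.
$$

The total regret is at least $\epsilon nT/4$. ∎

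For a list $\mathbf z=(z^1,\dots,z^m)$ of assignments and $i\in I$, define

$$
g_i^{\mathbf z}(b)=\mathbf 1\{\text{exactly one }l\text{ satisfies }z^l_{N(i)}=b\}.
$$

The next lemma shows that these patterns rarely combine into a good assignment.

**Lemma A.2 (Unique Coverage).** *Let $I$ be $\theta$-balanced, and let $\mathbf z$ consist of any number of independent uniform assignments. For every fixed $A$,*

$$
\mathbb P\big(g^{\mathbf z}(A)\ge0.9n\big)\le2\exp\Big(-\frac{\theta n}{12000\Lambda}\Big).
$$

*Proof.* Say that $l$ *matches* unit $j$ if $z^l_{N(j)}=A_{N(j)}$. Draw $j_1,j_2,\dots$ independently and uniformly from $I$, and after each draw reveal which indices match it. Let $E_t$ be the event that each of the first $t$ draws has exactly one match. Then

$$
\mathbb P(E_t)\ge0.9^t\,\mathbb P\big(g^{\mathbf z}(A)\ge0.9n\big).\tag{6}
$$

Let $W_l$ be the union of the neighborhoods that $l$ has matched so far. Consider the bits $\mathbf 1\{z^l_v=A_v\}$. The history sets them to one on $W_l$ and conditions the others on a decreasing event. Different indices $l$ remain independent. By Harris's inequality,

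$$
\mathbb P(l\text{ matches }j\mid\text{history})\le k^{-|N(j)\setminus W_l|}.\tag{7}
$$

Call $l$ *near* $j$ if it has matched an earlier draw within graph distance six of $j$. On $E_t$, let $l$ be the match of $j_t$. If $l$ is near $j_t$, set $J_t=|N(j_t)\setminus W_l|\log_2k$, with $W_l$ taken before this step. Otherwise set $J_t=0$ and call $j_t$ a *root* of $l$. Put $\Sigma_t=J_1+\dots+J_t$.

A unit $j\in I$ is *closed* if $N(j)\subseteq W_l$ for some $l$. We claim that, on $E_t$,

$$
\theta\cdot\#\{\text{closed units}\}\le t+2\Sigma_t.\tag{8}
$$

Fix $l$, and let $X_l$ be $W_l$ minus the neighborhoods of its roots. Every node of $X_l$ was added at a non-root step, so $\sum_l|X_l|\log_2k\le\Sigma_t$. The balls $B_a$ of radius three around the roots $a$ of $l$ are disjoint.

Consider the units $j\in I$ with $N(j)\subseteq W_l$. Those whose neighborhoods meet $N(a)$ have all their neighborhoods inside $N(a)\cup(X_l\cap B_a)$. By balance, $\theta$ times their number is at most $1+|X_l\cap B_a|\log_2k$. The remaining units have neighborhoods inside $X_l$, so $\theta$ times their number is at most $|X_l|\log_2k$. Summing over roots and over $l$ proves (8).

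Put $\kappa=1/(120\Lambda)$ and $t_0=\lfloor\kappa\theta n/40\rfloor$. Suppose that $E_t$ holds, $t<t_0$ and $\Sigma_t\le\theta n/40$. By (8), at most $n/10$ units are closed. We bound the conditional expectation of $\mathbf 1_{E_{t+1}}2^{\kappa J_{t+1}}$ given the next draw $j$.

- If $j$ is closed, a unique match has $J_{t+1}=0$, so the expectation is at most $1$.
- Otherwise, by (7), matches are independent with probabilities at most $1/2$. Their number is therefore odd with probability at most $1/2$. At most $(\Delta+1)^6=2^{6\Lambda}$ indices are near $j$. Splitting according to whether $J_{t+1}\le12\Lambda$, and using (7) again, bounds the expectation by
$$
\tfrac12\,2^{0.1}+2^{6\Lambda}\,2^{-12\Lambda(1-\kappa)}\le2^{0.1}\big(\tfrac12+\tfrac1{64}\big)\le\tfrac59.
$$

Averaging over $j$ gives at most $\frac1{10}+\frac9{10}\cdot\frac59=\frac35$. Hence $\mathbf 1_{E_t}(5/3)^t2^{\kappa\Sigma_t}$ is a supermartingale when stopped at $t_0$ or when $\Sigma_t$ first exceeds $\theta n/40$. On $E_{t_0}$, its stopped value is at least $(5/3)^{t_0}$ in either case.

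Thus $\mathbb P(E_{t_0})\le(3/5)^{t_0}$. By (6), the required probability is at most $(2/3)^{t_0}$, which implies the stated bound. ∎

**Proposition A.3 (Hiding Among Decoys).** *There is a universal constant $c_1$ such that the following holds. Let $I$ be $\theta$-balanced, with $2^{-\Lambda}\le\theta\le1$, $\theta n\ge c_1\Lambda^2$ and $T\ge K\ge10^7$. Fix $i_0\in I$ and a possibly empty set $B\subseteq\bigcap_{i\in I}N(i)$.*

*There exist $\epsilon\le\sqrt{K/T}$, random $\{0,1\}$-valued tables $(g_i)_{i\in I}$, and a random nonempty set $\mathcal A$, defined by one condition on $A_{N(I)\setminus B}$ and one on $A_{N(i_0)}$, with this property. Any learner who is told both conditions, plays anywhere in $[k]^N$, and observes rewards with means $\epsilon g_i$ satisfies*

$$
\epsilon\,\mathbb E\sum_t\Big(\max_{A\in\mathcal A}g(A)-g(A_t)\mathbf 1\{A_t\in\mathcal A\}\Big)\in\Omega\Big(n\sqrt{\theta KT/\Lambda}\Big).\tag{9}
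$$

*Proof.* We consider assignments only on $N(I)$. Set

$$
x=\frac{\theta n}{48000\Lambda},\quad \rho=2e^{-4x},\quad m=\Big\lfloor\frac K{1000}\Big\rfloor,\quad Z_0=\frac{100nT}m,\quad\epsilon^2=\frac x{Z_0}.
$$

Then $\rho$ is the bound of Lemma A.2, $Z_0\le0.01nT$, and $\epsilon^2\le K/T$. Let $K'=Kk^{-|B|}$ and $S=\lceil c_2nK'e^{2x}\rceil$, where the universal constant $c_2$ is fixed below.

We have $n\le48000\,\Lambda2^\Lambda x$ and $x\ge c_1\Lambda/48000$. For $c_1$ large enough in terms of $c_2$, it follows that

$$
2Sk^{|B|}\rho\,n/m\le0.01,\qquad\rho(1+S/K')\le0.01,\tag{10}
$$

because both left-hand sides are $\mathcal O(c_2n^2e^{-2x})$.

*Construction.* Draw a list $\mathbf w$ of $S$ independent uniform points of $[k]^{N(I)\setminus B}$. Their $Sk^{|B|}$ extensions to $N(I)$, counted with multiplicity, are the *codewords*. Independently, draw a list $\mathbf z$ of $m-1$ uniform decoys. Let $\mathcal H(\mathbf z)$ be the set of codewords $y$ with $g^{\mathbf z}(y)\ge0.9n$.

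An assignment belongs to $\mathcal A$ if it is a codeword and its pattern at $i_0$ occurs in no member of $\mathcal H(\mathbf z)$. If no assignment qualifies, drop both conditions. Finally, draw a uniform codeword $A^*$ and put $\mathbf z^+=(\mathbf z,A^*)$ and $g=g^{\mathbf z^+}$.

Let $Z$ count the pairs $(t,i)$ at which $g_i^{\mathbf z^+}$ and $g_i^{\mathbf z}$ differ on the played pattern. We bound $Z$ by comparing three experiments. In each, the means are $\epsilon g^{\mathbf z^+}_i$ and the learner is told $\mathbf w$.

| Experiment | Law of $A^*$ | The learner is also told |
|---|---|---|
| 1 (the construction) | uniform codeword | $\mathcal H(\mathbf z)$ |
| 2 | uniform assignment | $\mathcal H(\mathbf z)$ |
| 3 | uniform assignment | $\mathcal H(\mathbf z^+)$ |

*Experiment 3.* Everything the learner sees is symmetric in the $m$ independent points of $\mathbf z^+$. For any pattern, at most two of these points have the property that deleting it changes the table entry. Hence $\mathbb EZ\le2nT/m$, and $\mathbb P_3(Z\le Z_0)\ge0.98$.

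*From 3 to 2.* Fix a codeword $y$. If $y\in\mathcal H(\mathbf z)\setminus\mathcal H(\mathbf z^+)$, then $A^*$ shares a pattern with $y$. This event has probability at most $\rho n/K$.

If $y\in\mathcal H(\mathbf z^+)\setminus\mathcal H(\mathbf z)$, then $A^*$ is the unique match of $y$ at some unit. At most $n$ of the $m$ points have this property, so by symmetry this event has probability at most $\rho n/m$.

A union bound over codewords and (10) give $\mathbb P_2(Z\le Z_0)\ge0.97$.

*From 2 to 1.* Fix $\mathbf z$ and $\mathbf w$, so that the learner's strategy is the same in both experiments. Let $\mathbb P_0$ be the law of its trajectory with means $\epsilon g_i^{\mathbf z}$, and let $\mathbb P_A$ be the law when $A^*=A$. Write $L_A=d\mathbb P_A/d\mathbb P_0$, and $Z(A)$ for the corresponding count.

The Gaussian exponential martingale gives $\mathbb E_0[L_A^2e^{-\epsilon^2Z(A)}]=1$. Hence $\mathbb E_0[L_A^2\mathbf 1\{Z(A)\le Z_0\}]\le e^x$. For

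$$
F(A)=\min\{L_A,100e^x\}\,\mathbf 1\{Z(A)\le Z_0\},
$$

we therefore have

$$
\mathbb P_A(Z(A)\le Z_0)-0.01\le\mathbb E_0F(A)\le\mathbb P_A(Z(A)\le Z_0).\tag{11}
$$

Whether and how adding $A$ changes table $i$ depends only on $A_{N(i)}$. Thus, for any fixed trajectory and any fixed $A_B$, both $\log L_A$ and $Z(A)$ have the form $\sum_{i\in I}\phi_i(A_{N(i)\setminus B})$. These functions form a fixed space of dimension at most $nK'$. Moreover,

$$
F(A)=\int_0^{100e^x}\mathbf 1\{L_A>y,\ Z(A)\le Z_0\}\,dy.
$$

Apply uniform convergence to $\mathbf w$. Simultaneously for all $\mathbf z$ and all trajectories, the averages of $F$ over codewords and over all assignments differ by at most a quantity with expectation $\mathcal O(e^x\sqrt{nK'/S})$. Choose $c_2$ to make this at most $0.01$. Then (11) yields $\mathbb P_1(Z\le Z_0)\ge0.95$.

*Regret in Experiment 1.* The pair $(\mathbf w,A^*)$ is independent of $\mathbf z$. In expectation, at most $1+S/K'$ codewords share the pattern of $A^*$ at $i_0$. By Lemma A.2 and (10), $A^*$ satisfies both conditions with probability at least $0.99$.

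The expected number of units at which some decoy shares the pattern of $A^*$ is at most $n/1000$. So $g(A^*)\ge0.95n$ with probability at least $0.98$.

With probability at least $0.9$, both events hold and $Z\le Z_0$. Every feasible assignment then has $g^{\mathbf z}<0.9n$, so

$$
\sum_tg(A_t)\mathbf 1\{A_t\in\mathcal A\}\le0.9nT+Z\le0.91nT.
$$

The sum in (9) is always nonnegative. The left-hand side of (9) is therefore at least $0.036\,\epsilon nT\in\Omega(n\sqrt{\theta KT/\Lambda})$. ∎

**Proof of Theorem 4.1.** Put $h=\lceil5\Lambda\rceil+2$. Discard unit $j$ if some unit within distance two has degree at least $d_j+h$. A ball of radius two contains at most $2^{2\Lambda}$ nodes. By (2), the discarded set has pooling number at most

$$
2^{2\Lambda-h/2}\sum_i\sqrt{K_i}\le2^{2.5\Lambda-h/2}\,\Gamma(\mathcal G)\le\Gamma(\mathcal G)/2.
$$

Let $U_d$ consist of the remaining units of degree $d$. Since $\Gamma$ is subadditive, some residue class of degrees modulo $h$ satisfies

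$$
\sum_d\Gamma(U_d)\ge\Gamma(\mathcal G)/(2h).
$$

The sets $N(U_d)$ in this class are disjoint, since an intersection would have caused the lower-degree unit to be discarded.

For each nonempty $U_d$, take $I$ and $\theta$ from Lemma 3.4. In each of the following cases, $I$ supports total regret $\Omega(n\sqrt{\theta KT}/\Lambda)$.

1. If $\theta n<c_1\Lambda^2$, apply Lemma A.1.
2. If $K<10^7$, then $d$ is bounded, and neighbors of members of $I$ have degree below $d+h$. Each member thus has $\mathcal O(\Lambda)$ nodes within distance two. Greedily select $\Omega(n/\Lambda)$ members with disjoint neighborhoods, and apply Lemma A.1 to each.
3. Otherwise, apply Proposition A.3 with $B=\varnothing$.

By additivity, the average total regret is $\Omega(\Gamma(\mathcal G)\sqrt T/\Lambda^3)$, even for a learner whose policy depends on the realized feasible set. Hence some feasible set has minimax total regret at least this large. ∎

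**Proof of Theorem 4.3.** Both families have diameter at most two, so the preceding proof produces a single cluster $I$.

There is a unit $i_1$ such that $N(i)\cup N(i_1)=[N]$ for at least half of the units $i\in I$. In a join, take $i_1$ from the part containing fewer members of $I$. In the second family, each $i$ shares a non-neighbor with at most $N/2$ units, so such an $i_1$ exists by averaging. Replace $I$ by these units, which still form a $\theta$-balanced cluster.

Cases 1 and 2 above use no constraints. In case 3, apply Proposition A.3 with $B=[N]\setminus N(i_1)$. Its first condition depends only on the pattern at $i_1$, and its second only on the pattern at $i_0$.

Starting from the means $\epsilon g_i$, add $1/3$ to the mean of $i_1$ when the first condition holds, and $1/3$ to that of $i_0$ when the second holds. The assumption on $T$ gives $\epsilon n\le1/3$, so all means lie in $[0,1]$.

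An assignment in $\mathcal A$ now has total mean $2/3+\epsilon g(A)$, and any other has total mean at most $2/3$. A learner who knows the conditions can simulate the added rewards. The unconstrained total regret is therefore bounded below by (9). ∎

**Proof of Theorem 4.5.** We may assume $\eta\le1/200$. By Lemma A.1, we may also assume that $n$ is large in terms of $\eta$. Write $f=f(I)$. Definition 4.4 with $v=1$ gives $K\ge n^2$ and $2^f\ge n$.

If $f\le n/256$, set $q=1/2$ and $\sigma=16\sqrt{f/n}$. Otherwise set $q=2^{-2200f/n}$ and $\sigma=1$. In both cases $q\le1/2$, and

$$
\mathbb P\big(\mathrm{Bin}(n,q)\ge(q+\sigma/8)n\big)\le2^{-10f},
\qquad
\chi:=1+\sigma^2\frac{1-q}q\le2^{2200f/n}.\tag{12}
$$

The tail estimate follows from Hoeffding's inequality in the first case, and from the bound $2^nq^{n/8}$ in the second.

*The instance.* Let $\varphi$ be the law of tables $(g_i)_{i\in I}$ with independent Bernoulli$(q)$ entries. Let $\nu$ be $\varphi$ conditioned on the decreasing event

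$$
\mathcal D=\{g(A)\le(q+\sigma/4)n\text{ for all }A\}.
$$

Draw $g\sim\nu$ and a uniform $A^*\in[k]^{N(I)}$. Mark each of the $n$ patterns of $A^*$ independently with probability $\sigma$, and set the marked entries to one. Call the result $g^+$. The means are $\epsilon g_i^+$, where $\delta=(\eta/400)^2$ and $\epsilon=\delta^2\sqrt{K/T}$.

*Reduction to queries.* Put $n_0=\lceil T/(\delta K)\rceil$. For any entry, the two possible laws of its first $n_0$ observations are at total variation distance at most $\epsilon\sqrt{n_0}/2\le\delta$. These observations can thus be simulated by tossing an independent coin of bias $\delta$ and querying the entry only on heads. Query it in any case if it is played more than $n_0$ times.

The simulation queries at most $2\delta K$ entries per unit in expectation. Put $u=\lfloor\eta n\rfloor$, and call the first $u$ queried patterns of $A^*$ *early*.

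*Typical events.* Let $\mathcal E$ be the event that both of the following hold.

1. Every assignment sharing a pattern with $A^*$ has $g(A)\le(q+\sigma/8)n$.
2. At most $\sigma n/32$ early patterns are marked.

There are at most $n2^f\le2^{2f}$ assignments in the first condition. By (12) and Harris's inequality, it fails with probability at most $0.01$. A mark is independent of the history before its entry is queried, so the second fails with probability at most $32\eta\le0.16$.

Given $A^*$, let $\mathcal D'$ retain only the constraints for assignments sharing no pattern with $A^*$. The same union bound gives $\varphi(\mathcal D\mid\mathcal D')\ge0.99$. Given $\mathcal D'$, the entries of $A^*$ are still independent Bernoulli$(q)$. Hence, with probability at least $0.97$,

$$
g^+(A^*)\ge(q+3\sigma/8)n\quad\text{and at most }100\sigma n\text{ patterns are marked}.\tag{13}
$$

The first assertion uses Hoeffding's inequality when $q=1/2$ and is automatic when $\sigma=1$. The second uses Markov's inequality.

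*Few planted patterns are queried.* Fix $i\in I$ and $A^*=A$. Apply only the marks on early patterns queried before the pattern at $i$, or on all early patterns if that one is never queried. If $g$ had law $\varphi$, the resulting tables would have density

$$
L_A=\prod_e\omega(\text{value of entry }e),\qquad \omega(0)=1-\sigma,\quad\omega(1)=1+\sigma(1-q)/q,
$$

with respect to $\varphi$. The product is over these adaptively selected entries, with the simulator's randomness held fixed.

On $\mathcal E$, the partially marked tables remain in $\mathcal D$. If the pattern at $i$ is early, it is also queried in the run on these tables. Dividing by $\varphi(\mathcal D)$ gives

$$
\mathbb P(\mathcal E,\text{ pattern at }i\text{ is early}\mid A^*=A)
\le\mathbb E_\nu\big[L_A\mathbf 1\{A_{N(i)}\text{ is queried at }i\}\big].
$$

Average over $A$ and apply Cauchy–Schwarz. The result is at most $\sqrt{2\delta\,\mathbb E[L_AL_{A'}]}$, where $A,A'$ are uniform and conditionally independent given a common pattern at $i$.

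Under $\nu$, Harris's inequality shows that each newly queried entry equals one with conditional probability at most $q$. Its factor $\omega$ thus has conditional mean at most $1$ and second moment at most $\chi$. If $A$ and $A'$ share $V$ patterns other than the one at $i$, it follows that $\mathbb E_\nu[L_AL_{A'}]\le\chi^{\min\{V,u\}}$.

For $1\le v\le u$, Definition 4.4, (12) and a union bound over units give $\mathbb P(V\ge v)\le\chi^{-v}/n$. So $\mathbb E[L_AL_{A'}]\le2$. Summing over $i$,

$$
\mathbb P(\mathcal E,\text{ at least }u\text{ patterns of }A^*\text{ are queried})\le2n\sqrt\delta/u\le0.01.
$$

*Regret.* With probability at least $1/2$, the events $\mathcal E$ and (13) hold and every queried pattern of $A^*$ is early. Unqueried patterns are played at most $n_0$ times each, so

$$
\sum_tg^+(A_t)\le(q+\sigma/4)nT+\sigma nT/32+100\sigma nn_0\le(q+5\sigma/16)nT.
$$

The last step uses $K\ge n^2\ge6400/\delta$. Comparing with (13), the average total regret is at least $\epsilon\sigma nT/32$. Since $\sigma^2\ge\min\{1,f/n\}$, the theorem follows. ∎

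**Proof of Corollary 4.6.** The upper bounds follow from Theorem 3.2, using either a single cluster or singletons.

For (a), take $I=[N]$. Then $f(I)=1+r\log_2k\le2r\log_2k$, and $|N(j)\setminus N(i)|\ge r/3$ for $i\ne j$. Hence $I$ is $1/26400$-spread, and Theorem 4.5 applies.

For (b), let $I$ be a box of side $r$. Then $n=r^\ell$ and $f(I)\le3^\ell n\log_2k$. Among any $v$ members other than $i$, some $j$ is at sup-norm distance at least $v^{1/\ell}/3$ from $i$. Consequently,

$$
|N(j)\setminus N(i)|\ge v^{1/\ell}r^{\ell-1}/3.
$$

Since $\ell\ge2$, this is at least $2200\cdot3^\ell v+2\log_2n$ for all $1\le v\le\eta n$, provided that $\eta$ is small and $r$ is large in terms of $\ell$. The random instance of Theorem 4.5 then gives total regret $\Omega_\ell(n\sqrt{KT})$. For bounded $r$, Lemma A.1 gives the same estimate.

The torus contains $\lfloor q/(3r)\rfloor^\ell\in\Omega_\ell(N/n)$ such boxes with disjoint neighborhoods. Additivity completes the proof. ∎
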